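\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsfonts,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{A Short Recurrence with the Conjugate Gradient Bound for Flexible and Multipreconditioned Quadratic Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact minimization of a strictly convex quadratic over subspaces that contain the gradient guarantees the rate of steepest descent, whatever other directions are searched. This paper obtains the guarantee of conjugate gradients with the same freedom. The scheme carries two memory vectors, needs no spectral information, and accepts any number of preconditioners together with arbitrary further directions. If one step along the preconditioned gradients has worst-case contraction factor $\eta$, then $k$ steps of the scheme contract the error by $1/T_k(1/\eta)$, where $T_k$ is the Chebyshev polynomial. This is optimal for every $k$. In particular, a short recurrence satisfies the exact conjugate gradient bound of the best linear combination of the preconditioners, although that combination is never computed. Momentum and truncation cannot give this guarantee. With two fixed positive definite preconditioners, one of which gives condition number at most $\kappa$, multipreconditioned conjugate gradients truncated to $m$ blocks can need order $\kappa/m$ iterations per digit, instead of order $\sqrt{\kappa}$.
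\end{abstract}

\section{Introduction}

The subject of this paper is the iterative solution of
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x)=\tfrac12x^TAx-b^Tx,
\end{equation}
for a symmetric positive definite matrix $A$ with condition number $\kappa$. The minimizer is $x^*=A^{-1}b$, and an iterate $x_k$ has error $e_k=x_k-x^*$ and gradient $g_k=Ae_k$. Steepest Descent (SD) contracts the $A$-norm of the error by $(\kappa-1)/(\kappa+1)$ per step. Conjugate Gradients (CG) \cite{HS} satisfies the much stronger estimate
\begin{equation}\label{cg}
\frac{\|e_k\|_A}{\|e_0\|_A}\le \frac1{T_k\big(\frac{\kappa+1}{\kappa-1}\big)}\le 2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k ,
\end{equation}
and it does so with a short recurrence and without knowledge of $\kappa$.

MacDonald, Murray and Tappenden \cite{MMT} study a flexible framework in which each step is an exact minimization over directions chosen by the user. They show that a rate of SD type holds whenever the gradient is one of the directions, for a family of norms and with relaxation and preconditioning. They also append a third direction to the two directions $g_k$ and $x_k-x_{k-1}$ of CG, and observe fewer iterations than for CG. Their theory nevertheless gives these methods only the SD rate. The difficulty is that \eqref{cg} is derived from optimality over a whole Krylov space, and the short recurrence loses this optimality when another direction is inserted. This raises the question of which directions must be kept to make \eqref{cg} as robust as the SD estimate.

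The question is of practical interest when the directions are $M_1g_k,\dots,M_pg_k$ for several preconditioners, such as the subdomain solves of a domain decomposition. Bridson and Greif \cite{BG} introduced Multipreconditioned CG (MPCG) for this situation. They found that it has no short recurrence in general, so that all earlier blocks of directions must be stored, and they proposed a truncated version on the strength of experiments. Spillane's adaptive variant \cite{Sp} limits the growth of the search space, and is analysed through the contraction in a single step. Methods that split the gradient over subdomains are studied in \cite{Gu,GMN}, and truncation and restarting are examined in \cite{Mo} as ways of reducing their memory.

An alternative is to find a good combination of the preconditioners explicitly. In \cite{GQUY} the best combination of given diagonal preconditioners is computed by semidefinite programming, using repeated extreme eigenvalue computations. The methods of \cite{KPSH,GCYU} learn a preconditioner during the iteration, with guarantees that are linear in the best condition number within a class. Chebyshev semi-iteration \cite{GV} attains \eqref{cg}, but it requires one fixed preconditioner and bounds on its spectrum. If the preconditioner changes arbitrarily between steps, then CG can be as slow as SD, even with full orthogonalization \cite{KL}.

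A further line of work accelerates exact subspace methods for convex functions by including weighted sums of past gradients and steps. The idea is due to Nemirovski \cite{Ne} and is developed in \cite{NZ,KV,DT}. The closest result is that of Kuruzov, Dorofeev and Gasnikov \cite{KDG}. Without knowing $\kappa$, they obtain a rate $\exp(-ck/\sqrt\kappa)$ with $O(\log k)$ stored vectors, or with two vectors and a prefactor polynomial in $\kappa$. They also show, using nonquadratic functions, that a window of length $m$ can need order $\kappa/m$ iterations per digit. These analyses concern a single metric, and their general bounds are weaker than \eqref{cg}. Some of the methods do satisfy \eqref{cg} on quadratics because they coincide with CG, but that argument again fails when directions are added.

This paper answers the question with two memory vectors $u_k$ and $v_k$. Any method whose $k$th search space contains
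\[
u_k,\quad v_k,\quad M_ig_k,\quad M_iAv_k\qquad(1\le i\le p)
\]
satisfies \eqref{cg} for every $k$, with $\kappa$ replaced by the condition number of $(\sum_i\theta_iM_i)A$ for the best weights $\theta_i$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:best}). There is no additional constant, start-up phase, or dependence on $p$ in the bound. The iterates are not those of MPCG, so there is no conflict with \cite{BG}. Keeping aggregated directions is Nemirovski's idea. The new ingredients are an orthogonality relation between averages of the even and odd iterates, which can be maintained for all the preconditioners at once, and a scalar rule for the averaging weights that is optimal for all condition numbers at once. It is also shown that the usual substitutes fail: searching along $g_k$, $x_k-x_{k-1}$ and $Mg_k$, for one fixed positive definite $M$, can need order $\kappa$ iterations per digit, and so can truncated MPCG (Theorem~\ref{thm:lower}).

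\subsection{Notation and Preliminaries}

Exact arithmetic is assumed throughout.

\begin{assumption}\label{as:spd}
The matrices $A,H\in\R^{n\times n}$ are symmetric positive definite.
\end{assumption}

The matrix $H$ specifies the norm that is minimized. Write $\ip yz=y^THz$ and $\|y\|^2=\ip yy$, and let $\perp$ refer to this inner product. The main case is $H=A$, where $\|e_k\|^2=2(f(x_k)-f(x^*))$. The norms of \cite{MMT} correspond to $H=A^{2\ell+1}$ with $\ell\in\{0,\frac12,1,\dots\}$, and their symmetric preconditioning amounts to replacing $A$ by $P^{-1}AP^{-T}$. For a matrix with positive eigenvalues, $\kappa(\cdot)$ is the ratio of the largest to the smallest. Coordinate vectors are denoted by $\iota_0,\iota_1,\dots$.

The Chebyshev polynomials are given by $T_k(\cosh\theta)=\cosh k\theta$ and $U_k(\cosh\theta)=\sinh((k+1)\theta)/\sinh\theta$. The zeros of $U_k$ lie in $(-1,1)$, and $U_k(1)=k+1$, $U_k'(1)=k(k+1)(k+2)/3$. For $k\ge1$ one has $U_{k+1}=2tU_k-U_{k-1}$ and
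\begin{align}
U_k(t)^2-2t\,U_k(t)U_{k-1}(t)+U_{k-1}(t)^2&=1,\label{cassini}\\
1+(t^2-1)U_{k-1}(t)^2&=T_k(t)^2.\label{pell}
\end{align}

\subsection{Paper outline}

Section~\ref{sec:scheme} defines the scheme and proves the main theorem. Section~\ref{sec:fit} applies it to particular choices of directions. Section~\ref{sec:lower} proves the lower bound for momentum and truncation, and shows that the main theorem is sharp. Section~\ref{sec:conc} concludes.

\section{An accelerated flexible scheme for quadratic minimization}\label{sec:scheme}

Let $M_1,\dots,M_p\in\R^{n\times n}$ be preconditioners, which are applied to a gradient by multiplication. They may be singular or indefinite. Set
\[
\M=\spn\{M_1,\dots,M_p\},\qquad \D(y)=\{MAy: M\in\M\}\quad (y\in\R^n),
\]
so that $\D(e_k)=\spn\{M_1g_k,\dots,M_pg_k\}$. The setting of \cite{MMT} is $\M=\spn\{I\}$.

\begin{definition}
The \emph{one-step factor} of $\M$ is
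\begin{equation}\label{eta}
\eta=\sup_{y\ne0}\ \min_{M\in\M}\frac{\|y-MAy\|}{\|y\|}.
\end{equation}
\end{definition}

Thus $\eta$ is the worst-case contraction of one exact minimization along the preconditioned gradients, with no memory.

\begin{assumption}\label{as:sym}
The space $\M$ has the following properties:
\begin{itemize}
\item[(i)] for each $M\in\M$ there is an $M'\in\M$ with $(HMA)^T=HM'A$; and
\item[(ii)] $\eta<1$.
\end{itemize}
\end{assumption}

For $H=A$, part (i) says that $\M$ is closed under transposition, so it holds for symmetric preconditioners. For $H=A^{2\ell+1}$ it holds if the $M_i$ are polynomials in $A$. It gives $\ip z{MAy}=\ip y{M'Az}$, and is used only through the consequence
\begin{equation}\label{recip}
y\perp\D(z)\quad\Longleftrightarrow\quad z\perp\D(y).
\end{equation}

Given a search space $\W_k$, and a matrix $W_k$ whose columns are a basis of it, the exact step is
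\begin{equation}\label{step}
x_{k+1}=x_k-d_k,\qquad d_k=W_k(W_k^THW_k)^{-1}W_k^THe_k .
\end{equation}
This is computable when $H=A^{2\ell+1}$, because then $He_k=A^{2\ell}g_k$. The vector $d_k$ is the orthogonal projection of $e_k$ onto $\W_k$, so
\begin{equation}\label{proj}
d_k\in\W_k,\qquad e_{k+1}\perp\W_k,\qquad \|e_k\|^2=\|e_{k+1}\|^2+\|d_k\|^2 .
\end{equation}

The scheme uses one further coefficient per iteration, which comes from the following scalar problem.

\begin{lemma}\label{lem:scalar}
Let $k\ge1$, $\gamma\ge0$ and $0<\delta\le\Delta$. The function
\begin{equation}\label{psi}
\psi_k(t;\gamma,\delta,\Delta)=\gamma+\delta\,\frac{U_k(t)}{U_{k-1}(t)}-\Delta\,\frac{U_k'(t)}{U_k(t)\,U_{k-1}(t)^2}
\end{equation}
is continuous and strictly increasing for $t\ge1$. The number $\bar t=\min\{t\ge1:\psi_k(t)\ge0\}$ exists, lies in $[1,\Delta/\delta]$, and satisfies
\begin{equation}\label{vi}
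\psi_k(\bar t\,)\,(t-\bar t\,)\ge0\qquad\text{for all }t\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
The ratios $\nu_j=U_j/U_{j-1}$ satisfy $\nu_1=2t$ and $\nu_{j+1}=2t-1/\nu_j$. By induction they are strictly increasing on $[1,\infty)$, with $\nu_j(t)\ge t$. If $\xi_1,\dots,\xi_k$ are the zeros of $U_k$, then $U_k'/U_k=\sum_i(t-\xi_i)^{-1}$. Hence the last fraction in \eqref{psi} is positive and decreasing, and it is at most its value $(k+2)/(3k)\le1$ at $t=1$. Therefore $\psi_k$ is strictly increasing and $\psi_k(t)\ge\delta t-\Delta$, which locates $\bar t$. Finally, either $\psi_k(\bar t\,)=0$, or $\bar t=1$ and $\psi_k(1)>0$. In both cases \eqref{vi} holds.
\end{proof}

\begin{definition}[Accelerated Flexible Scheme]\label{def:afs}
Let Assumptions~\ref{as:spd} and~\ref{as:sym} hold. Given $x_0\in\R^n$, set $u_0=v_0=0$ and $\gamma_0=\Delta_0=0$. For $k=0,1,\dots$, while $g_k\neq0$, perform the following steps.
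\begin{enumerate}
\item Choose any subspace $\W_k$ with
\begin{equation}\label{contain}
\W_k\supseteq\D(e_k)+\D(v_k)+\spn\{u_k,v_k\},
\end{equation}
and take the step \eqref{step}. Set $\delta_k=\|d_k\|^2$ and $\Delta_{k+1}=\Delta_k+\delta_k$.
\item If $k=0$, set $q_0=0$. Otherwise set
\begin{equation}\label{q}
t_k=\min\{t\ge1:\psi_k(t;\gamma_k,\delta_k,\Delta_{k+1})\ge0\},\qquad q_k=\frac{U_{k-1}(t_k)}{U_k(t_k)} .
\end{equation}
\item Update the memory by
\begin{equation}\label{memory}
u_{k+1}=d_k+q_kv_k,\qquad v_{k+1}=q_k(d_k+u_k),\qquad \gamma_{k+1}=q_k\delta_k+q_k^2\gamma_k .
\end{equation}
\end{enumerate}
If $g_k=0$, all later iterates are taken to be $x^*$.
\end{definition}

The scheme is well defined. Indeed, \eqref{eta}, \eqref{proj} and \eqref{contain} give $\delta_k\ge(1-\eta^2)\|e_k\|^2>0$, and $\gamma_k\ge0$ by induction, so Lemma~\ref{lem:scalar} applies and $0\le q_k\le1$. The right side of \eqref{contain} has dimension at most $2p+2$. Any directions beyond it may be chosen freely, including at random or adversarially.

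\begin{remark}\label{rem:cost}
Only $x_k$, $u_k$, $v_k$ and the scalars $k,\gamma_k,\Delta_k$ need to be passed from one iteration to the next. The number $t_k$ is found by a monotone scalar search on a known interval, with no vector operations. The directions $M_iAv_k$ can be recomputed at each step, or they can be updated. Since $Ad_k=g_k-g_{k+1}$, every matrix $L$ satisfies
\[
LAu_{k+1}=Lg_k-Lg_{k+1}+q_kLAv_k,\qquad LAv_{k+1}=q_k(Lg_k-Lg_{k+1}+LAu_k).
\]
Take $H=A$ and use these formulas with $L=I$, $M_i$ and $AM_i$. With $O(p)$ stored vectors, an iteration on the smallest admissible space then costs one application of each preconditioner and $p$ products with $A$, as for MPCG.
\end{remark}

\paragraph{Special case of a single preconditioner.} Let $H=A$ and $\M=\spn\{M\}$, with $M$ symmetric positive definite, and let the previous step $d_{k-1}$ be the only additional direction. By induction, $\W_k$ lies in the Krylov space $\spn\{(MA)^jMg_0:0\le j\le k\}$ and contains the step of preconditioned CG. The scheme therefore reproduces preconditioned CG.

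\subsection{Theoretical properties}

The analysis follows the vector and the affine function
\begin{equation}\label{yphi}
y_k=e_k+u_k,\qquad \Phi_k(t)=\|u_k\|^2+\|v_k\|^2-2t\ip{u_k}{v_k}.
\end{equation}
As $d_k=e_k-e_{k+1}$, the update \eqref{memory} can be written
\begin{equation}\label{yrec}
y_{k+1}=e_k+q_kv_k,\qquad v_{k+1}=q_k(y_k-e_{k+1}).
\end{equation}
Hence $y_1=e_0$ and $y_{k+2}=(1-q_kq_{k+1})e_{k+1}+q_kq_{k+1}y_k$, so the $y_k$ are, alternately, averages of the even and of the odd errors. In CG all pairs of gradients are orthogonal. Here only the gradients at consecutive averages are kept orthogonal, but this is done with respect to every preconditioner.

In the three lemmas below, Assumptions~\ref{as:spd} and~\ref{as:sym} hold, and $k$ ranges over the indices for which Definition~\ref{def:afs} produces the quantities concerned.

\begin{lemma}\label{lem:orth}
The Accelerated Flexible Scheme has the following properties.
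\begin{itemize}
\item[(i)] For $k\ge0$, both $e_k$ and $d_k$ are orthogonal to $u_k$ and to $v_k$.
\item[(ii)] For $k\ge1$, both $e_k$ and $v_k$ are orthogonal to $\D(y_k)$.
\item[(iii)] For $k\ge0$, one has $\gamma_k=\ip{u_k}{v_k}$, $\Delta_k=\|e_0\|^2-\|e_k\|^2$, and
\begin{equation}\label{phirec}
\Phi_{k+1}(t)=q_k^2\,\Phi_k(t)+\delta_k(1-2tq_k+q_k^2).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(i) The space $\W_k$ contains $d_k$, $u_k$ and $v_k$, so it contains $u_{k+1}$ and $v_{k+1}$. By \eqref{proj}, $e_{k+1}$ is orthogonal to all five vectors. Together with $u_0=v_0=0$, this shows that $e_k$ and $e_{k+1}$ are both orthogonal to $u_k$ and $v_k$. So is their difference $d_k$.

(ii) For every $k\ge0$, \eqref{yrec} and \eqref{contain} give $\D(y_{k+1})\subseteq\D(e_k)+\D(v_k)\subseteq\W_k$. Hence
\begin{equation}\label{eperp}
e_{k+1}\perp\D(y_{k+1}).
\end{equation}
The claim for $v_k$ is proved by induction, starting from $v_1=0$. Suppose that (ii) holds for some $k\ge1$. Then $y_{k+1}=e_k+q_kv_k$ is orthogonal to $\D(y_k)$, so $y_k\perp\D(y_{k+1})$ by \eqref{recip}. With \eqref{eperp}, it follows that $v_{k+1}=q_k(y_k-e_{k+1})$ is orthogonal to $\D(y_{k+1})$.

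(iii) By (i) and \eqref{memory},
\begin{gather*}
\|u_{k+1}\|^2=\delta_k+q_k^2\|v_k\|^2,\qquad \|v_{k+1}\|^2=q_k^2(\delta_k+\|u_k\|^2),\\
\ip{u_{k+1}}{v_{k+1}}=q_k\delta_k+q_k^2\ip{u_k}{v_k}.
\end{gather*}
These identities give the formula for $\gamma_k$ and \eqref{phirec}. The formula for $\Delta_k$ follows from \eqref{proj}.
\end{proof}

The next lemma bounds the error in terms of $\Phi_k$. For a single preconditioner, its first step is Wielandt's inequality \cite{BH}.

\begin{lemma}\label{lem:cert}
Let $\sigma>1$ satisfy $\sigma\eta\le1$. Then, for $k\ge1$,
\begin{equation}\label{cert}
(\sigma^2-1)\|e_k\|^2\le\Phi_k(\sigma).
\end{equation}
\end{lemma}
\begin{proof}
Put $z=\sigma e_k+v_k$. By Lemma~\ref{lem:orth}(ii), $\ip z{y_k}=\ip z{y_k-MAy_k}$ for every $M\in\M$. Choosing the minimizing $M$ in \eqref{eta} gives $\ip z{y_k}\le\eta\|z\|\|y_k\|$. Consequently
\[
2\sigma\ip z{y_k}\le2\|z\|\|y_k\|\le\|y_k\|^2+\|z\|^2 .
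\]
By Lemma~\ref{lem:orth}(i),
\[
\|y_k\|^2=\|e_k\|^2+\|u_k\|^2,\qquad \|z\|^2=\sigma^2\|e_k\|^2+\|v_k\|^2,\qquad \ip z{y_k}=\sigma\|e_k\|^2+\ip{u_k}{v_k}.
\]
Substitution gives \eqref{cert}.
\end{proof}

So far the particular values of $q_k$ have played no role. The scheme does not know $\sigma$, so it has to keep $\Phi_k$ small on all of $[1,\infty)$. The rule \eqref{q} does this by matching the slope of $\Phi_{k+1}$ to the slope of a convex upper bound.

\begin{lemma}\label{lem:envelope}
For $k\ge1$ and all $t\ge1$,
\begin{equation}\label{envelope}
\Phi_k(t)\le\frac{\Delta_k}{U_{k-1}(t)^2}.
\end{equation}
\end{lemma}
\begin{proof}
For $k=1$ both sides equal $\delta_0$. Suppose that \eqref{envelope} holds for some $k\ge1$, and define
\[
G(t)=\frac{\Delta_{k+1}}{U_k(t)^2}-\Phi_{k+1}(t),\qquad t\ge1 .
\]
Up to an additive constant, the logarithm of $U_k(t)^{-2}$ is $-2\sum_i\ln(t-\xi_i)$, which is convex. Thus $U_k^{-2}$ is convex on $[1,\infty)$, and so is $G$, because $\Phi_{k+1}$ is affine.

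Evaluate all Chebyshev polynomials at $t_k$, where $q_k=U_{k-1}/U_k$. The induction hypothesis gives $q_k^2\Phi_k(t_k)\le\Delta_k/U_k^2$, and \eqref{cassini} gives $1-2t_kq_k+q_k^2=1/U_k^2$. By \eqref{phirec}, $\Phi_{k+1}(t_k)\le(\Delta_k+\delta_k)/U_k^2$, that is, $G(t_k)\ge0$. Moreover, $\Phi_{k+1}$ has slope $-2\gamma_{k+1}$, so
\[
G'(t_k)=2(q_k^2\gamma_k+q_k\delta_k)-2\Delta_{k+1}\frac{U_k'}{U_k^3}
\overset{\eqref{psi}}{=}2q_k^2\,\psi_k(t_k;\gamma_k,\delta_k,\Delta_{k+1}).
\]
Convexity and \eqref{vi} now give $G(t)\ge G(t_k)+G'(t_k)(t-t_k)\ge0$ for all $t\ge1$.
\end{proof}

Combining the last two lemmas gives the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:spd} and~\ref{as:sym} hold, and let the iterates be generated by Definition~\ref{def:afs}, from any $x_0$ and with any spaces satisfying \eqref{contain}. For every $\sigma>1$ with $\sigma\eta\le1$, and every $k\ge0$,
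\begin{equation}\label{main}
\|x_k-x^*\|\le\frac{\|x_0-x^*\|}{T_k(\sigma)} .
\end{equation}
In particular, if $\eta>0$ then \eqref{main} holds with $\sigma=1/\eta$.
\end{theorem}
\begin{proof}
It may be assumed that $k\ge1$ and $e_k\ne0$. Then
\[
(\sigma^2-1)U_{k-1}(\sigma)^2\|e_k\|^2\overset{\eqref{cert}}{\le}U_{k-1}(\sigma)^2\Phi_k(\sigma)\overset{\eqref{envelope}}{\le}\Delta_k=\|e_0\|^2-\|e_k\|^2 .
\]
By \eqref{pell}, this says that $T_k(\sigma)^2\|e_k\|^2\le\|e_0\|^2$.
\end{proof}

\begin{corollary}\label{cor:best}
Let Assumptions~\ref{as:spd} and~\ref{as:sym}(i) hold. Let $M$ be any element of $\M$ for which $HMA$ is symmetric positive definite; for $H=A$, this means any symmetric positive definite element. Let $\kappa>1$ satisfy $\kappa\ge\kappa(MA)$. Then Assumption~\ref{as:sym}(ii) holds, and the Accelerated Flexible Scheme satisfies
\begin{equation}\label{best}
\|e_k\|\le\frac{\|e_0\|}{T_k\big(\frac{\kappa+1}{\kappa-1}\big)}\le2\rho^k\|e_0\|,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
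\end{equation}
In particular, $\|e_k\|\le\epsilon\|e_0\|$ whenever $k\ge\frac12\sqrt\kappa\,\ln(2/\epsilon)$.
\end{corollary}
\begin{proof}
The matrix $MA$ is self-adjoint and positive definite for $\ip\cdot\cdot$. If $\alpha$ is the reciprocal of the mean of its two extreme eigenvalues, then $I-\alpha MA$ has induced norm at most $(\kappa-1)/(\kappa+1)$. This number therefore bounds $\eta$, and Theorem~\ref{thm:main} applies with $\sigma=(\kappa+1)/(\kappa-1)$. Finally, $T_k(\sigma)=\frac12(\rho^k+\rho^{-k})$ and $\ln(1/\rho)\ge2/\sqrt\kappa$.
\end{proof}

The iterates do not depend on $M$, so \eqref{best} holds for all such combinations at once, including the best one. Theorem~\ref{thm:main} is strictly stronger, since the minimizer in \eqref{eta} may depend on $y$. For example, let $A=H=I$ and let $\M$ consist of the symmetric $2\times2$ matrices of trace zero. Then $\eta=0$, although no element of $\M$ is definite.

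The same iteration also gives a gradient bound that does not involve the smallest eigenvalue.

\begin{corollary}
Let the conditions of Theorem~\ref{thm:main} hold with $H=A$. After $k\ge1$ iterations, put $\hat x_k=x_k+\frac k{2k+1}(u_k+v_k)$. Then every symmetric positive semidefinite $M\in\M$ satisfies
\[
\nabla f(\hat x_k)^TM\,\nabla f(\hat x_k)\le\frac{\lambda_{\max}(MA)}{(2k+1)^2}\,\|e_0\|^2 .
\]
\end{corollary}
\begin{proof}
Let $z=(1+1/k)e_k+v_k$, let $\lambda=\lambda_{\max}(MA)$, and write $F(w)=\ip w{MAw}\le\lambda\|w\|^2$. Lemma~\ref{lem:orth}(ii) gives $F(y_k+z)=F(y_k-z)$. Here $y_k+z=\frac{2k+1}k(\hat x_k-x^*)$ and $y_k-z=u_k-v_k-e_k/k$. By Lemma~\ref{lem:orth}(i) and \eqref{envelope} at $t=1$,
\[
\frac{(2k+1)^2}{k^2}F(\hat x_k-x^*)\le\lambda\Big(\Phi_k(1)+\frac{\|e_k\|^2}{k^2}\Big)\le\lambda\,\frac{\Delta_k+\|e_k\|^2}{k^2}=\frac{\lambda\|e_0\|^2}{k^2}.
\]
Since $F(\hat x_k-x^*)=\nabla f(\hat x_k)^TM\,\nabla f(\hat x_k)$, this is the claim.
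\end{proof}

Relaxation, the remaining feature of the framework in \cite{MMT}, requires one more direction. Let $z_0=x_0$ and $z_{k+1}=z_k+\omega(x_{k+1}-z_k)$, and include $z_k-x_k$ in $\W_k$. Then $z_k+\W_k=x_k+\W_k$, so $z_{k+1}$ is the exact step from $z_k$ over $\W_k$, relaxed by the factor $\omega$.

\begin{corollary}
In the setting of Corollary~\ref{cor:best}, let $\tau=|1-\omega|<\rho$. The relaxed iterates satisfy
\[
\|z_k-x^*\|^2\le\frac{4(1-\tau^2)}{1-\tau^2/\rho^2}\,\rho^{2k}\|e_0\|^2 .
\]
\end{corollary}
\begin{proof}
The vector $w=z_k-x_{k+1}$ lies in $\W_k$, so it is orthogonal to $e_{k+1}$. Since $z_k-x^*=e_{k+1}+w$ and $z_{k+1}-x^*=e_{k+1}+(1-\omega)w$,
\[
\|z_{k+1}-x^*\|^2=\tau^2\|z_k-x^*\|^2+(1-\tau^2)\|e_{k+1}\|^2 .
\]
The stated constant $c$ is at least $1$ and satisfies $\tau^2c+4(1-\tau^2)\rho^2=c\rho^2$. The result follows from \eqref{best} by induction.
\end{proof}

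\section{Algorithms that fit the accelerated scheme}\label{sec:fit}

An algorithm is obtained by choosing $\M$ and, if desired, further directions. Three choices are described here.

\subsection{Multipreconditioning with a short recurrence}

Take $H=A$, symmetric preconditioners $M_1,\dots,M_p$, and equality in \eqref{contain}. By Corollary~\ref{cor:best} and Remark~\ref{rem:cost}, this method has the CG bound of the best positive definite combination $\sum_i\theta_iM_i$, while its storage and work per iteration do not grow with $k$. The weights may have either sign. Adding a preconditioner to the list never weakens the guarantee, and the relative scaling of the preconditioners has no effect on the iterates.

The saving is largest in domain decomposition. Let $R_i$ be the restriction to the $i$th subdomain and let $M_i=R_i^T(R_iAR_i^T)^{-1}R_i$. Then \eqref{best} is the bound for CG with the optimally weighted additive Schwarz preconditioner. The directions $M_ig_k$ and $M_iAv_k$ are supported on one subdomain, and their products with $A$ are supported on that subdomain enlarged by its neighbours in the graph of $A$. Only $u_k$ and $v_k$ are global directions. If each unknown belongs to a bounded number of enlarged subdomains, then all the vectors in Remark~\ref{rem:cost} together occupy $O(n)$ storage, independently of $p$ and $k$. Each step also solves a linear system of order at most $2p+2$. By comparison, the orthogonalized blocks of MPCG are in general dense, and occupy $O(npk)$ storage.

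If the $M_i$ are instead the coordinate projectors of a partition, which is the splitting used in \cite{Gu,GMN}, then \eqref{best} holds for the best diagonal preconditioner that is constant on each part.

\subsection{Gradient methods with random or heuristic directions}

Take $\M=\spn\{I\}$ and $H=A^{2\ell+1}$. Condition \eqref{contain} asks only for the four directions
\[
g_k,\qquad Av_k,\qquad u_k,\qquad v_k .
\]
Thus every unrelaxed algorithm in the framework of \cite{MMT} acquires the bound \eqref{best}, with $\kappa=\kappa(A)$, when three columns are appended to its matrix of search directions. This includes the three prototype methods proposed there. For the two that use a random direction, the bound holds for every realization.

\subsection{Forsythe's $s$-gradient methods}

The method of \cite{Fo} corresponds to $\M=\spn\{I,A,\dots,A^{s-1}\}$. Let $H=A^{2\ell+1}$, $\kappa=\kappa(A)>1$ and $\sigma_A=(\kappa+1)/(\kappa-1)$. Using the scaled Chebyshev polynomial of degree $s$ in \eqref{eta} gives $\eta\le1/T_s(\sigma_A)$. Since $T_k\circ T_s=T_{ks}$, Theorem~\ref{thm:main} yields
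\[
\|e_k\|\le\frac{\|e_0\|}{T_{ks}(\sigma_A)} .
\]
So $k$ cycles of the accelerated method have exactly the Chebyshev bound of $ks$ steps of unrestarted CG.

\section{Lower bounds}\label{sec:lower}

\subsection{Momentum and truncation}

The customary way to limit memory is to keep only recent directions. Let $H=A$ and $m\ge1$, and omit any term with a negative index. A \emph{window scheme of length $m$} is an iteration \eqref{step} with
\begin{equation}\label{window}
\D(e_k)+\spn\{d_{k-1}\}\ \subseteq\ \W_k\ \subseteq\ \sum_{j=k-m}^k\D(e_j)+\spn\{d_0,\dots,d_{k-1}\}.
\end{equation}
The smallest choice adds momentum to the preconditioned gradients. The truncated method MPCG($m$) of \cite{BG} takes the step \eqref{step} with
\begin{equation}\label{mpcg}
W_k=Z_k-\sum_{j=k-m}^{k-1}W_j(W_j^TAW_j)^{-1}W_j^TAZ_k,\qquad Z_k=\mat{M_1g_k,&\dots,&M_pg_k}.
\end{equation}
For one positive definite preconditioner, all of these methods are preconditioned CG. With two, they can behave as though the better one were absent.

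\begin{theorem}\label{thm:lower}
Let $m,N\ge1$ and $\kappa>10m+16$, and set
\[
h=\frac{\kappa-1}{10m+15},\qquad \zeta=\frac{h-1}{h+1}.
\]
There are symmetric positive definite matrices $A$ and $M$ of order $2N+2$, with $\kappa(A)\le\kappa$, and a point $x_0\ne x^*$, with the following property. For the two preconditioners $I$ and $M$, MPCG($m$) and every window scheme of length $m$ satisfy
\[
\|e_k\|_A=\zeta^k\|e_0\|_A\qquad(0\le k\le N).
\]
\end{theorem}
\begin{proof}
The change of variables $e\mapsto A^{1/2}e$ makes the projections Euclidean. It turns the directions $g_k$ and $Mg_k$ into $Ae_k$ and $Be_k$, where $B=A^{1/2}MA^{1/2}$. It is therefore enough to construct symmetric positive definite $A$ and $B$ in these variables, and then to put $M=A^{-1/2}BA^{-1/2}$. Orthogonality is Euclidean for the rest of the proof.

\emph{The matrices.} Let $K=(\zeta^{|i-j|})_{0\le i,j\le N}$. This is a Toeplitz matrix with symbol $(1-\zeta^2)/(1-2\zeta\cos\theta+\zeta^2)$, which takes values in $[1/h,h]$. Hence its eigenvalues lie in $[1/h,h]$. Split $K=C+R$, where $C$ keeps the entries with $|i-j|\le m+1$ and $R$ keeps the others. With $\beta=2m+3$, row sums give $\|C\|_2\le\beta$. The positive semidefinite matrix $RK^{-1}R=K-2C+CK^{-1}C$ has norm at most $h+2\beta+\beta^2h\le2\beta^2h$. So one can define
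\[
E=K^{1/2},\qquad S=(2\beta^2hI-RK^{-1}R)^{1/2},
\]
and
\[
B=\mat{K^{-1}&0\\0&I},\qquad A=I+Q,\qquad Q=\mat{E^{-1}(2\beta I-C)E^{-1}&E^{-1}S\\SE^{-1}&2\beta hI}.
\]
The Schur complement of the lower right block of $Q$ is $E^{-1}\big(2\beta I-C-S^2/(2\beta h)\big)E^{-1}$. It is positive semidefinite because $C\preceq\beta I$ and $S^2\preceq2\beta^2hI$. Thus $Q\succeq0$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks, so $\|Q\|_2\le3\beta h+2\beta h=\kappa-1$. Therefore $I\preceq A\preceq\kappa I$.

\emph{The trajectory.} For $0\le j\le N$, define
\[
e_j=\zeta^j\mat{E\iota_j\\0},\qquad \phi_j=\mat{E^{-1}\iota_j\\0},\qquad \pi_j=\mat{E^{-1}R\iota_j\\S\iota_j}.
\]
It will be shown that each method, started with error $e_0$, has the errors $e_j$. Direct multiplication gives
\begin{equation}\label{dirs}
Be_j=\zeta^j\phi_j,\qquad Ae_j=\zeta^j(2\beta\phi_j+\pi_j),
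\end{equation}
and
\begin{equation}\label{grams}
e_i^Te_j=\zeta^{2\max\{i,j\}},\qquad e_i^T\phi_j=\zeta^iI_{ij},\qquad e_i^T\pi_j=\zeta^iR_{ij},\qquad \pi_i^T\pi_j=2\beta^2h\,I_{ij}.
\end{equation}
Put $d_j=e_j-e_{j+1}$ for $j<N$, $d_N=e_N$ and $d_{-1}=0$. The first identity in \eqref{grams} gives $d_i^Te_j=0$ for $i<j$. Hence $d_0,\dots,d_N$ is an orthogonal basis of $\R^{N+1}\times\{0\}$. Expanding $\phi_k$ in this basis by means of the second identity shows that
\begin{equation}\label{phi}
\phi_k=\alpha_kd_k+\alpha_k'd_{k-1}\quad\text{with }\alpha_k\ne0 .
\end{equation}
Since $R_{ij}=0$ for $|i-j|\le m+1$, the last two identities show that, for each $k<N$,
\begin{equation}\label{mutual}
e_{k+1},\quad d_{k-m},\dots,d_k,\quad \pi_{k-m},\dots,\pi_k\quad\text{are mutually orthogonal.}
\end{equation}

\emph{Window schemes.} Suppose that the errors so far are $e_0,\dots,e_k$, with $k<N$. By \eqref{dirs} and \eqref{phi}, the left side of \eqref{window} contains $d_k$, and the right side lies in the span of $d_0,\dots,d_k$ and $\pi_{k-m},\dots,\pi_k$. That span is orthogonal to $e_{k+1}$. As $e_k=d_k+e_{k+1}$, the projection of $e_k$ onto $\W_k$ is $d_k$, and the next error is $e_{k+1}$.

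\emph{Truncated MPCG.} Suppose in addition that the columns of $W_j$ span the plane $\spn\{d_j,\pi_j\}$ for each $j<k$. By \eqref{dirs}, the columns of $Z_k$ span $\spn\{\phi_k,\pi_k\}$. By \eqref{phi} and \eqref{mutual}, the orthogonalization \eqref{mpcg} maps $\phi_k$ to $\alpha_kd_k$ and leaves $\pi_k$ unchanged. So the columns of $W_k$ span $\spn\{d_k,\pi_k\}$. This plane contains $d_k$ and is orthogonal to $e_{k+1}$, and the next error is again $e_{k+1}$.

The theorem follows by induction, since $\|e_k\|_2=\zeta^k$.
\end{proof}

Note that $\ln(1/\zeta)\le2/(h-1)$. Taking $N$ large, these methods can therefore need at least
\[
\frac{\kappa-10m-16}{20m+30}\,\ln\frac1\epsilon
\]
iterations to reduce the error by a factor $\epsilon$. On the same problem and with the same two preconditioners, the Accelerated Flexible Scheme needs at most $\lceil\frac12\sqrt\kappa\ln(2/\epsilon)\rceil$. So does plain CG, which shows that appending the single direction $Mg_k$ to the two directions of CG can square the number of iterations per digit, up to a constant.

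\begin{remark}
For window schemes, the order $\kappa/m$ is sharp when $m+1\le\sqrt\kappa$. Start the memory \eqref{memory} afresh at any iteration. For the next $m+1$ steps, the largest space in \eqref{window} satisfies \eqref{contain}. If $I\in\M$ and $\kappa(A)\le\kappa$, then Corollary~\ref{cor:best} shows that these steps divide the error by at least $T_{m+1}\big(\frac{\kappa+1}{\kappa-1}\big)\ge1+2(m+1)^2/(\kappa-1)$.
\end{remark}

\subsection{Sharpness of the main theorem}

The bound \eqref{main} cannot be improved for any $k$. By a classical example of Meinardus \cite{Me} (see also \cite{Gr,Li}), for every $k\ge1$ and $\kappa>1$ there are a symmetric positive definite matrix of condition number $\kappa$ and a starting point for which the first inequality in \eqref{cg} is an equality. Take $H=A$ and $\M=\spn\{I\}$, so that $\eta=(\kappa-1)/(\kappa+1)$. As CG is optimal over $x_0+\spn\{g_0,\dots,A^{k-1}g_0\}$, no method with its $k$th iterate in this set has a relative error below $1/T_k(1/\eta)$, however much memory it uses. The Accelerated Flexible Scheme with equality in \eqref{contain} is such a method.

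Assumption~\ref{as:sym}(i) cannot be dropped, as the standard shift example shows. Let $n>k$ and $0<\theta<1$, let $J$ be the nilpotent shift with $J\iota_j=\iota_{j+1}$ for $j<n-1$, and take $A=H=I$, $\M=\spn\{I-\theta J\}$ and $e_0=\iota_0$. Then $\eta\le\theta$. With equality in \eqref{contain}, $e_k=P(I-\theta J)e_0$ for a polynomial $P$ of degree at most $k$ with $P(0)=1$. Thus $e_k=\sum_{j\le k}c_j\iota_j$ with $\sum_{j\le k}c_j\theta^{-j}=1$. The Cauchy--Schwarz inequality gives $\|e_k\|^2\ge(1-\theta^2)\theta^{2k}$, which exceeds $T_k(1/\theta)^{-2}$ for large $k$.

\section{Conclusion}\label{sec:conc}

The Chebyshev bound of CG does not depend on optimality over a Krylov space. One orthogonality relation between two running averages is enough, and this relation can be maintained for any number of symmetric preconditioners in the presence of arbitrary further directions. The resulting scheme has two memory vectors and no parameters, and it turns a one-step factor $\eta$ into the optimal $k$-step bound $1/T_k(1/\eta)$. Checking \eqref{contain} therefore certifies the CG bound for a new algorithm, just as checking for the gradient certifies the SD bound in \cite{MMT}. No window of fixed length gives such a certificate.

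These are worst-case results in exact arithmetic, and the scheme has not been tested numerically. Its behaviour under rounding errors remains open, as does the question of whether bounded memory can also retain the faster convergence that CG gains from isolated eigenvalues of the best combination.

\end{document}
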